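# The Oracle k-Nearest Neighbor Entropy Estimator for Positive Hyperspherical Densities: A Critical Hölder Exponent for the Root-n Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how accurate the k-nearest neighbor (knn) entropy estimator on $\mathbb S^{p-1}$, $p\ge3$, becomes when $k$ is the best value in $\{1,\dots,n-1\}$ for the true density. For strictly positive densities that are Hölder of order $s$, the answer changes at an explicit exponent $s_p<1$, with $s_3\approx0.487$. If $s>s_p$, the root mean squared error is $O(n^{-1/2})$ in every dimension, attained with $k$ proportional to $n$. If $s<s_p$, it is $O(n^{-2s/(p-1)})$, and for some density the bias is positive and at least of this order for every $k$. The case $s=s_p$ is left open. For $p\ge6$ and positive non-uniform $C^2$ densities, the best $k$ must be of order $n$, and no estimator matches this oracle uniformly on a Lipschitz neighborhood. For von Mises-Fisher distributions on $\mathbb S^2$, the zeros of the limiting bias tend to $k/n=2/3$ as the concentration tends to zero, in agreement with published simulations.

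**Keywords:** hyperspherical distribution; differential entropy; k-nearest neighbor; oracle rate; bias; Hölder exponent

## 1. Introduction

Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S^{p-1}$, $p\ge3$, and put $d=p-1$. A random direction with density $f$ relative to $\sigma$ has entropy

$$H(f)=-\int f\ln f\,d\sigma .$$

Kozachenko and Leonenko [1] estimated entropy in Euclidean space from nearest neighbor distances, and Singh *et al.* [2] used the $k$-th neighbor. Li *et al.* [3] carried the construction to the sphere. Let $S(\phi)$ be the $\sigma$-measure of a cap of angular radius $\phi$. Given an i.i.d. sample $X_1,\dots,X_n$, let $\phi_{k,i}$ be the angle from $X_i$ to its $k$-th nearest neighbor. Their estimator is

$$H_{n,k}=\frac1n\sum_{i=1}^n\ln[nS(\phi_{k,i})]-\psi(k),\qquad 1\le k\le n-1, \tag{1}$$

where $\psi$ is the digamma function. Using $\sigma$ in place of surface area shifts $H(f)$ and $H_{n,k}$ by the same constant.

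The known error bounds for a single $k$ deteriorate with the dimension. For fixed $k$ and Hölder densities of order $s$, Singh and Póczos [4] bounded the bias by $O(n^{-s/d})$ under a lower bound on the density. Jiao *et al.* [5] obtained $O(n^{-s/(s+d)}\ln n)$ on the torus without one. Delattre and Fournier [6] expanded the bias for $k=1$, and Berrett *et al.* [7] did so for $k=O(n^{1-\epsilon})$. For smooth densities the leading term has order $(k/n)^{2/d}$, which typically rules out the root-$n$ rate when $d\ge5$. Signed combinations of several $k$ restore that rate when the smoothness exceeds $d/2$ [7].

Table 1 of [3] looks quite different. There $k$ was chosen, with knowledge of $f$, to minimize the root mean squared error (RMSE). For a von Mises-Fisher distribution on $\mathbb S^2$ the best $k$ was $337$ at $n=500$ and $670$ at $n=1000$. Even on $\mathbb S^9$ the minimal RMSE decreased like $n^{-1/2}$. This suggests a question that the results above do not reach. Writing $R_{n,k}(f)$ for the RMSE of (1), *what is the rate of*

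$$R_n^*(f)=\min_{1\le k\le n-1}R_{n,k}(f)\,?$$

In this paper we answer it for positive Hölder densities, apart from one borderline exponent. Let $s_p$ be the root in $(0,1)$ of

$$\frac{4^s\,\Gamma(p)\,\Gamma(p/2+s)}{\Gamma(p/2)\,\Gamma(p+s)}=\frac{2(p-1)}{p-1+2s}. \tag{2}$$

Every positive density that is Hölder of order $s>s_p$ has $R_n^*(f)=O(n^{-1/2})$. For $s<s_p$ the worst rate is exactly $n^{-2s/d}$. The rate exponent thus jumps at $s_p$. On $\mathbb S^9$ it jumps from about $0.17$ to $0.5$.

That a non-vanishing smoothing parameter may cancel the bias is known in pointwise kernel density estimation; see Hazelton [8] and Sain and Scott [9]. Devroye and Lugosi [10] showed that an oracle variable bandwidth cannot be imitated from data. The work here lies in deciding when cancellation is forced for (1), which appears not to have been studied. Our results describe an oracle, and they do not supply a rule for choosing $k$.

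In Section 2 we reduce the problem to the zeros of a bias curve. In Section 3 we show that $s_p$ governs the sign of this curve. Section 4 contains the rate theorem, its consequences for the choice of $k$, and a comparison with [3]. Section 5 concludes.

## 2. Construction of the Bias Curve

Write $\phi(x,y)=\arccos(x^Ty)$ and $u(x,y)=S(\phi(x,y))$. For $0<s\le1$, put

$$\|g\|_s=\sup|g|+\sup_{x\ne y}\frac{|g(x)-g(y)|}{\phi(x,y)^s}.$$

Let $\mathcal C_v(x)=\{y:u(x,y)\le v\}$ be the cap of measure $v$ centered at $x$. Let $A_vg(x)$ and $T_vg(x)$ be the means of $g$ over this cap and over its boundary. Positive constants $c,C$ may change from line to line, and they never depend on $n$, $k$ or the variable $\alpha$ below.

### 2.1. Bias and Risk of $H_{n,k}$

We assume

$(A_1)$: $f$ is continuous and positive, with minimum $m$ and maximum $M$.

The function $F_x(v)=vA_vf(x)$ maps $[0,1]$ onto itself, with derivative $T_vf(x)\in[m,M]$. Its inverse $v_\alpha(x)=F_x^{-1}(\alpha)$ therefore satisfies

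$$\frac\alpha M\le v_\alpha(x)\le\frac\alpha m,\qquad |\ln v_\alpha(x)-\ln v_{\alpha'}(x)|\le\frac Mm|\ln\alpha-\ln\alpha'|. \tag{3}$$

Define the *bias curve*

$$B(\alpha)=\int f(x)\ln\frac{f(x)v_\alpha(x)}{\alpha}\,d\sigma(x),\qquad 0<\alpha\le1 .$$

It is bounded and continuous, and $B(1)=\int f\ln f\,d\sigma>0$ unless $f$ is uniform. The Beta representation and the variance argument in the next lemma are standard (*cf.* Biau and Devroye [11]).

**Lemma 2.1.** *Assume $(A_1)$.*

*(a) If $U\sim\mathrm{Beta}(k,n-k)$, then*

$$E[H_{n,k}]-H(f)=E[B(U)]+\ln n-\psi(n),\qquad 0<\ln n-\psi(n)<1/n. \tag{4}$$

*(b) If $B(\alpha)=0$ and $k=\lceil\alpha n\rceil<n$, then $R_{n,k}(f)\le C/\sqrt{\alpha n}$, where $C$ depends only on $m$ and $M$.*

*(c) $\mathrm{Var}[H_{n,1}]\le C/n$.*

*Proof.* Given $X_i$, the variables $F_{X_i}(u(X_i,X_j))$, $j\ne i$, are independent and uniform. Hence $S(\phi_{k,i})=v_{U_i}(X_i)$, where $U_i\sim\mathrm{Beta}(k,n-k)$ is independent of $X_i$. Since $E[\ln U_i]=\psi(k)-\psi(n)$, we get (a).

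In (b), $\mathrm{Var}[\ln U_i]\le\psi'(k)$, so $E(\ln U_i-\ln\alpha)^2\le C/(\alpha n)$. By (3), $H_{n,k}$ is within $C/\sqrt{\alpha n}$ in $L^2$ of $n^{-1}\sum_i\ln[v_\alpha(X_i)/\alpha]$. These summands are bounded and i.i.d., with mean $H(f)+B(\alpha)=H(f)$.

For (c), let $n\ge3$ and delete $X_n$ from the sample. The sum in (1) loses the term $\ln[nS(\phi_{1,n})]$. It gains $\ln[S(\phi_{2,i})/S(\phi_{1,i})]$ for each $i$ whose nearest neighbor was $X_n$, and the number of such $i$ is at most the kissing number of $\mathbb R^p$. By the Cauchy-Schwarz inequality and exchangeability, the mean squared change is at most

$$C\,E\ln^2[nS(\phi_{1,1})]+C\,E\ln^2[S(\phi_{2,1})/S(\phi_{1,1})].$$

This is bounded, by (3) and the Beta laws. The Efron-Stein inequality gives (c). □

### 2.2. The Critical Exponent

Let $\rho(y)$ be the fraction of a unit ball in $\mathbb R^d$ covered by a second unit ball whose center is at distance $y$. Then $\rho(y)=0$ for $y\ge2$, and $-\rho'(y)$ is proportional to $(1-y^2/4)^{(d-1)/2}$ on $(0,2)$. Put

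$$\nu(y)=2d\,y^{d-1}\mathbf 1(y<1)+y^d\rho'(y),\qquad \Lambda(s)=\int_0^2y^{2s}\nu(y)\,dy .$$

**Lemma 2.2.** *The function $\nu$ is positive on $(0,1)$ and negative on $(1,2)$. The function $\Lambda$ is strictly decreasing on $[0,1]$. Its only zero is the root $s_p$ of (2), and $s_p<\min(1,d/4)$.*

*Proof.* Since $|\rho'|$ decreases, $y|\rho'(y)|\le\rho(0)=1$. This gives the signs of $\nu$, and hence $\Lambda'(s)=2\int y^{2s}\nu(y)\ln y\,dy<0$.

The distance between two independent uniform points of the unit ball has density $d\,y^{d-1}\rho(y)$. Integration by parts shows that $y^d|\rho'(y)|$ is also a probability density. Under the latter density, $y^2/4$ is $\mathrm{Beta}(p/2,p/2)$. Thus $\Lambda(s)$ is the right side of (2) minus the left side.

In particular $\Lambda(0)=1$ and $\Lambda(1)=2d/(d+2)-2<0$. Finally, $\Lambda(1/2)=4/3-64/(15\pi)<0$ for $p=3$, and $\Lambda(3/4)=4/3-64\sqrt2/55<0$ for $p=4$. □

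Numerically, $s_3\approx0.487$, $s_4\approx0.575$, $s_6\approx0.679$ and $s_{10}\approx0.781$. As $p\to\infty$, $\Lambda(s)\to2-2^s$, so $s_p\to1$.

## 3. Sign of the Bias

Throughout this section $\theta=2s/d$.

### 3.1. Densities Smoother than $s_p$

Put $\Delta(x,y)=[f(x)-f(y)]^2$. We use the fractional Sobolev condition

$(A_2)$: $\displaystyle\iint\Delta(x,y)\,u(x,y)^{-1-\theta}\,d\sigma\,d\sigma<\infty$ for some $s>s_p$.

It holds whenever $f$ is Hölder of some order greater than $s_p$. By decreasing $s$, we may assume $s<1$, so that $\theta<1$.

A density satisfying $(A_2)$ need not have a pointwise bias expansion. We therefore average $B$ against a positive weight that is singular near zero. Extend the definitions by $A_vf=1$ for $v\ge1$ and $v_\alpha=\alpha$ for $\alpha\ge1$, and put

$$w(\alpha)=(\delta+\alpha)^{-1-\theta}(\epsilon+\alpha)^{-1},\qquad I(\delta,\epsilon)=\int_0^\infty B(\alpha)w(\alpha)\,d\alpha .$$

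**Lemma 3.1.** *If $f$ is non-uniform and satisfies $(A_1)$ and $(A_2)$, then $\inf_{0<\delta,\epsilon\le1}I(\delta,\epsilon)=-\infty$.*

*Proof.* Constants in this proof do not depend on $\delta$ or $\epsilon$. Let $W(a)=\int_a^\infty w$. We have

$$\ln\frac{f(x)v_\alpha(x)}\alpha=\int_0^\infty\big[\mathbf 1(\alpha>F_x(v))-\mathbf 1(\alpha>vf(x))\big]\frac{dv}v .$$

For $\delta>0$, Fubini's theorem now expresses $I$ through caps of fixed size:

$$I(\delta,\epsilon)=\int_0^\infty J(v)\,dv,\qquad J(v)=\frac1v\int f\,[W(vA_vf)-W(vf)]\,d\sigma. \tag{5}$$

The function $J$ is also defined for $\delta=0$. Put $\tilde w(\alpha)=-\alpha w'(\alpha)$. Direct differentiation gives $0\le\tilde w\le3w$ and $|\alpha\tilde w'|\le Cw$. So, for $t$ in a fixed compact subset of $(0,\infty)$,

$$|w(t\alpha)-w(\alpha)|+|\tilde w(t\alpha)-\tilde w(\alpha)|\le C|t-1|\,w(\alpha). \tag{6}$$

In particular $|J(v)|\le Cw(v)\le Cv^{-2-\theta}$. For any fixed $v_0>0$, the range $v\ge v_0$ thus contributes a bounded amount to (5).

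For $v<1$, let $x\sim\sigma$, and let $y,y'$ be conditionally independent and uniform on $\mathcal C_v(x)$. Put $e=A_vf-f$. By Taylor's formula, for some $\xi$ between $f$ and $A_vf$,

$$J(v)=-\int f\,w(vf)\,e\,d\sigma+\frac12\int\frac f\xi\,\tilde w(v\xi)\,e^2\,d\sigma .$$

The pair $(x,y)$ is exchangeable. With $G(a)=aw(va)$, the first term therefore equals

$$\tfrac12E\big\{[G(f(y))-G(f(x))][f(y)-f(x)]\big\},$$

and $G'(a)=(w-\tilde w)(va)$. In the second term we use

$$e(x)^2=E[\Delta(x,y)-\tfrac12\Delta(y,y')\mid x].$$

Note also that $E\Delta(y,y')\le2E\Delta(x,y)$. The uniform continuity of $f$ and (6) now give

$$J(v)=\tfrac12E[w(vf(x))\Delta(x,y)]-\tfrac14E[\tilde w(vf(y))\Delta(y,y')]+o(1)\,w(v)E\Delta(x,y) \tag{7}$$

as $v\to0$, uniformly in $0\le\delta\le1$ and $0<\epsilon\le1$.

Thus $|J(v)|\le C\epsilon^{-1}v^{-1-\theta}E\Delta(x,y)$ for small $v$, and this bound is integrable by $(A_2)$. By dominated convergence, $I(\delta,\epsilon)$ tends, as $\delta\downarrow0$, to $\int_0^\infty J$ evaluated at $\delta=0$. It suffices to show that this limit tends to $-\infty$ as $\epsilon\downarrow0$.

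From now on $\delta=0$. Then $\tilde w\ge(1+\theta)w$, and $\alpha^{1+\theta}w(\alpha)$ is decreasing. Fix $0<\eta<-\Lambda(s)$, which is possible because $s>s_p$. By (7), there is $v_0$ such that, for $v\le v_0$,

$$4J(v)\le(2+\eta)E[w(vf(x))\Delta(x,y)]-(1+\theta)E[w(vf(y))\Delta(y,y')].$$

Relative to $\sigma\otimes\sigma$, the pairs $(x,y)$ and $(y,y')$ have densities $\mathbf 1(u\le v)/v$ and $\Omega_v(u)/v$. Here $\Omega_v(u)\in[0,1]$ is the fraction of overlap of two caps of measure $v$ whose centers are at separation $u$. Substituting $v=tu$, we obtain

$$4\int_0^{v_0}J(v)\,dv\le\iint\Delta(x,y)N(x,y)\,d\sigma\,d\sigma,$$

where, with $u=u(x,y)$,

$$N(x,y)=\int_0^{v_0/u}w(tuf(x))\big[(2+\eta)\mathbf 1(t\ge1)-(1+\theta)\Omega_{tu}(u)\big]\frac{dt}t .$$

The bracket is nonpositive for $t<1$ and positive for $t\ge1$. Also, $w(ta)\ge t^{-1-\theta}w(a)$ for $t<1$, with the reverse inequality for $t>1$. Hence

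$$N(x,y)\le w(uf(x))\int_0^{v_0/u}t^{-2-\theta}\big[(2+\eta)\mathbf 1(t\ge1)-(1+\theta)\Omega_{tu}(u)\big]dt .$$

As $u\to0$, $\Omega_{tu}(u)\to\rho(t^{-1/d})$. Apply Fatou's lemma, substitute $y=t^{-1/d}$ and integrate by parts. The upper limit of the last integral is then at most

$$\frac{2+\eta}{1+\theta}-(d+2s)\int_0^2y^{d+2s-1}\rho(y)\,dy=\frac\eta{1+\theta}+\Lambda(s)<0 .$$

So there is $u_0>0$ with $N\le-cw(u)$ for $u\le u_0$, while $N\le C$ for $u>u_0$. Therefore

$$\int_0^\infty J(v)\,dv\le C-c\iint_{u\le u_0}\frac{\Delta(x,y)}{u^{1+\theta}(\epsilon+u)}\,d\sigma\,d\sigma. \tag{8}$$

It remains to show that the integral in (8) diverges as $\epsilon\downarrow0$ (*cf.* Brezis [12]). Let $\gamma(\phi)$ be the mean of $\Delta$ over pairs at angle $\phi$. Cutting a geodesic into $j$ equal pieces gives $\gamma(j\phi)\le j^2\gamma(\phi)$ when $j\phi\le\pi$. Since $\gamma$ is continuous and not identically zero, it is bounded below by a positive constant on some interval. Hence $\gamma(\phi)\ge c\phi^2\ge cS(\phi)$ for small $\phi$.

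As $u(x,y)$ is uniformly distributed under $\sigma\otimes\sigma$, the integral in (8) tends to infinity by monotone convergence. □

**Theorem 3.2.** *Let $f$ be non-uniform and satisfy $(A_1)$ and $(A_2)$. Then $B(\alpha)<0$ for arbitrarily small values of $\alpha$, and $B$ has a zero in $(0,1)$. Moreover, if $\ln n$ is replaced by $\psi(n)$ in (1), the estimator with $k=1$ has negative bias for infinitely many $n$.*

*Proof.* If $B\ge0$ on $(0,\alpha_0]$, then $I(\delta,\epsilon)\ge-C\int_{\alpha_0}^\infty\alpha^{-2-\theta}d\alpha$, contradicting Lemma 3.1. A zero exists because $B(1)>0$.

For the last statement, expand

$$w(\alpha)=\sum_{n\ge2}c_n(n-1)(1-\alpha)^{n-2},\qquad 0\le\alpha\le1.$$

Each $c_n$ is positive and at most its finite value at $\delta=\epsilon=0$. By (4), $\int_0^1Bw=\sum_nc_nb_n$, where $b_n$ is the bias in question. If $b_n\ge0$ for all large $n$, then $I$ is again bounded below. □

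**Remark.** Condition $(A_1)$ cannot be omitted. If $f$ is uniform on a proper cap, then $A_vf\le f$ on the support, and $B>0$ everywhere. For $p=3$ this density satisfies $(A_2)$, because $s_3<1/2$.

### 3.2. Densities Rougher than $s_p$

Define the quadratic form

$$Q_\alpha(g)=\int\big[(A_\alpha g-g)^2+2A_\alpha g\,(T_\alpha g-A_\alpha g)\big]d\sigma .$$

Let $x\sim\sigma$. Given $x$, take $y,y'$ uniform on $\mathcal C_\alpha(x)$ and $y''$ uniform on its boundary, all independent. Expanding the squares shows that

$$Q_\alpha(g)=E\big\{[g(x)-g(y)]^2-[g(y)-g(y'')]^2+\tfrac12[g(y)-g(y')]^2\big\}.$$

Thus $Q_\alpha$ ignores additive constants, and its bilinear form satisfies

$$|Q_\alpha(g,h)|\le3\,\mathrm{osc}_\alpha(g)\,\mathrm{osc}_\alpha(h), \tag{9}$$

where $\mathrm{osc}_\alpha$ is the largest oscillation on a cap of measure $\alpha$. Write $r=S^{-1}(\alpha)\asymp\alpha^{1/d}$ for the radius of such a cap.

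**Lemma 3.3.** *Let $0<s\le1$.*

*(a) If $f$ is positive and $\|f\|_s<\infty$, then $|B(\alpha)|\le C\alpha^\theta$.*

*(b) If $f=1+\epsilon g$, with $\int g\,d\sigma=0$ and $\|g\|_s\le K$, then as $\epsilon\downarrow0$,*

$$B(\alpha)=\tfrac12\epsilon^2Q_\alpha(g)+o(\epsilon^2)\,\alpha^\theta,$$

*uniformly in $g$ and in $0<\alpha\le1$.*

*Proof.* In (a), set $\epsilon=1$. As $B$ is bounded, we may take $\alpha$ small. In (b), first take $\alpha\le1/2$. Put $\eta=\epsilon\alpha^{s/d}$.

The caps used below have measures in $[\alpha/M,\alpha/m]$, so their radii are $r+O(\epsilon r)$, and $f$ oscillates by $O(\eta)$ on each. Moving along a geodesic between two such radii changes $f$ by $O(\epsilon^s\eta)$. The means $A_vf$ and $T_vf$ therefore differ by $O(\epsilon^s\eta)$ from their values at $v=\alpha$.

Let $a=\alpha/f(x)$ and $e(x)=A_af(x)-f(x)$, so that $F_x(a)=\alpha+ae(x)$. By the mean value theorem, $v_\alpha/a=1-e/T_vf$ for an intermediate $v$. Expanding the logarithm gives

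$$f\ln\frac{fv_\alpha}\alpha=-e+(A_\alpha f-f)(T_\alpha f-f)-\tfrac12(A_\alpha f-f)^2+O(\epsilon^s\eta^2). \tag{10}$$

To integrate $e$, put $D=f(y)-f(x)$, $\mathbf 1_x=\mathbf 1(uf(x)\le\alpha)$ and $\mathbf 1_y=\mathbf 1(uf(y)\le\alpha)$, where $u=u(x,y)$. Symmetrization gives

$$-\int e\,d\sigma=-\frac1\alpha\iint Df(x)\mathbf 1_x\,d\sigma\,d\sigma=\frac1{2\alpha}\iint\big[D^2\mathbf 1_y+Df(x)(\mathbf 1_y-\mathbf 1_x)\big]d\sigma\,d\sigma .$$

Fix $x$ and a geodesic ray from $x$. Parametrize the ray as $y_u$, $0<u<1$, and write $D_u=f(y_u)-f(x)$. The set where $\mathbf 1_y=1$ differs from $(0,\alpha/f(y_\alpha)]$ by a set of length $O(\alpha\epsilon^s\eta)$. The interval between $\alpha/f(y_\alpha)$ and $\alpha/f(x)$ has length $O(\alpha\eta)$, and $D_u=D_\alpha+O(\epsilon^s\eta)$ on it. Up to an error $O(\alpha\epsilon^s\eta^2)$, the integral along the ray is therefore

$$\int_0^\alpha D_u^2\,du+D_\alpha f(x)\Big[\frac\alpha{f(y_\alpha)}-\frac\alpha{f(x)}\Big]=\int_0^\alpha D_u^2\,du-\alpha D_\alpha^2+O(\alpha\epsilon\eta^2).$$

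Averaging over rays and over $x$, we obtain

$$-\int e\,d\sigma=\int f\,(T_\alpha f-A_\alpha f)\,d\sigma+O(\epsilon^s\eta^2).$$

Together with (10), this gives $B(\alpha)=\frac12Q_\alpha(f)+O(\epsilon^s\eta^2)$. In view of (9), we have proved (a), and (b) for $\alpha\le1/2$.

For $\alpha\ge1/2$, the functions $v\mapsto T_vg(x)$ are uniformly equicontinuous on $[0,1]$. Since $F_x(\alpha)=\alpha+\epsilon\alpha A_\alpha g(x)$, the mean value theorem gives

$$v_\alpha/\alpha=1-\epsilon A_\alpha g+\epsilon^2A_\alpha g\,T_\alpha g+o(\epsilon^2).$$

Substitute this into $B$ and use $\int g\,d\sigma=\int A_\alpha g\,d\sigma=0$ to complete the proof. □

We now construct a Weierstrass function of the polar angle $\beta(x)=\arccos x_p$ for which $Q_\alpha$ is positive at every scale.

**Lemma 3.4.** *Let $0<s<s_p$. There are $b>1$ and $L\ge1$ such that*

$$g(x)=\sum_{j\ge0}\omega_j^{-s}\cos[\omega_j\beta(x)],\qquad\omega_j=Lb^j,$$

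*satisfies $\|g\|_s<\infty$ and $Q_\alpha(g)\ge c\alpha^\theta$ for all $0<\alpha\le1$.*

*Proof.* The Hölder bound follows from $\sum_j\omega_j^{-s}\min(2,\omega_j\phi)\le C\phi^s$.

*Choice of $b$.* Let $\lambda(z)$ and $\tau(z)$ be the means of $\cos(zZ_1)$ for $Z$ uniform on the unit ball and on the unit sphere of $\mathbb R^d$, respectively. Then

$$\lambda(z)=\int_0^1\tau(zy)\,d\,y^{d-1}dy,\qquad\lambda(z)^2=\int_0^2\tau(zy)\,d\,y^{d-1}\rho(y)\,dy .$$

Apply the operator $h\mapsto h+zh'/d$ to both identities. The first gives $\lambda+z\lambda'/d=\tau$. The second, after integration by parts, gives $2\lambda\tau-\lambda^2=-\int_0^2\tau(zy)y^d\rho'(y)\,dy$. Consequently

$$q(z):=(1-\lambda)^2+2\lambda(\tau-\lambda)=\int_0^2[1-\tau(zy)]\,\nu(y)\,dy .$$

The function $P(a)=\int_a^\infty[1-\tau(z)]z^{-1-2s}dz$ is finite, positive and decreasing on $[0,\infty)$. By the signs in Lemma 2.2, for every $a\ge0$,

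$$\int_a^\infty q(z)z^{-1-2s}dz=\int_0^2P(ay)\,y^{2s}\nu(y)\,dy\ge P(a)\Lambda(s)>0. \tag{11}$$

Now $q$ is continuous, $q(z)=O(z^2)$ at zero, and $q(z)\to1$ at infinity. Choose $z_*$ with $q>0$ on $[z_*,\infty)$. In the variable $\ln z$, the integrand of (11) decays exponentially at both ends. Its Riemann sums of mesh $\ln b$ thus converge to the integrals in (11), uniformly in the starting point, as $b\downarrow1$. These integrals have a positive minimum over $0\le a\le z_*$. We can therefore fix $b>1$ such that, for every $a>0$,

$$\sum_j(ab^j)^{-2s}q(ab^j)>0, \tag{12}$$

both when $j$ runs over $j\ge0$ and when it runs over $\mathbb Z$.

*Choice of $L$.* Put $h=\min(r,1/L)\ge r/(\pi L)$. It suffices to find $L$ with $\inf_\alpha h^{-2s}Q_\alpha(g)>0$. If there is none, there is a sequence of pairs $(L,\alpha)$ with $L\to\infty$ and $\limsup h^{-2s}Q_\alpha(g)\le0$. Pass to a subsequence on which $r$ converges and $Lr$ converges in $[0,\infty]$.

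Let $e_j=\cos(\omega_j\beta)$. By (9), the $(i,j)$ term in the bilinear expansion of $h^{-2s}Q_\alpha(g)$ is bounded by $Ct_it_j$, where $t_j=(\omega_jh)^{-s}\min(1,\omega_jh)$. Count the indices from the first $j$ with $\omega_jh\ge1$. Then $t_j$ decays geometrically in both directions, uniformly along the sequence, so limits may be taken term by term.

All frequencies tend to infinity, and $\beta$ has a density under $\sigma$. The Riemann-Lebesgue lemma therefore gives

$$\int e_ie_j\,d\sigma\to\tfrac12\mathbf 1(i=j). \tag{13}$$

Suppose that $Lr$ has a finite limit. Then $r\to0$ and $r\asymp h$. Along a further subsequence, the numbers $\omega_jr$ converge to a one-sided or two-sided geometric progression $z_j$ of ratio $b$. Away from the poles, $\beta$ is smooth with unit gradient. At each such point,

$$A_\alpha e_j=\lambda(z_j)e_j+o(1),\qquad T_\alpha e_j=\tau(z_j)e_j+o(1).$$

By bounded convergence and (13), $r^{-2s}Q_\alpha(g)\to\frac12\sum_jz_j^{-2s}q(z_j)$. This is positive by (12).

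Suppose instead that $Lr\to\infty$, so that $h=1/L$. Fix $x$ away from the poles, and let $y$ be uniform on $\mathcal C_\alpha(x)$. The law of $[\beta(y)-\beta(x)]/r$ converges in total variation to an absolutely continuous law. This is immediate if $r$ has a positive limit. If $r\to0$, it follows by dilating local coordinates that include $\beta$. As $\omega_jr\to\infty$, the Riemann-Lebesgue lemma gives $A_\alpha e_j(x)\to0$. Since $|T_\alpha e_j|\le1$, (13) yields $h^{-2s}Q_\alpha(g)\to\frac12\sum_{j\ge0}b^{-2sj}>0$.

Both cases contradict the choice of the sequence. □

**Theorem 3.5.** *For $0<s<s_p$ there is a positive density $f$ with $\|f\|_s<\infty$ such that*

$$E[H_{n,k}]-H(f)\ge c\,(k/n)^{2s/d}\qquad\text{for all }1\le k<n .$$

*Proof.* Take $g$ from Lemma 3.4 and put $f=1+\epsilon(g-\int g\,d\sigma)$. For small $\epsilon$, Lemma 3.3(b) gives $B(\alpha)\ge c\alpha^\theta$ on $(0,1]$. By Jensen's inequality,

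$$E[U^\theta]\ge e^{\theta[\psi(k)-\psi(n)]}\ge c(k/n)^\theta. \tag{14}$$

Now apply (4). □

## 4. The Choice of k

### 4.1. Convergence with the Best k

Combining the two halves of Section 3 gives the main result.

**Theorem 4.1.** *Let $p\ge3$ and $0<s\le1$.*

*(1) If $s>s_p$, every positive density with $\|f\|_s<\infty$ satisfies $R_n^*(f)=O(n^{-1/2})$. The bound is attained by $k=\lceil\alpha n\rceil$ for some $\alpha\in(0,1)$ depending on $f$. The same holds for every density satisfying $(A_1)$ and $(A_2)$.*

*(2) If $s<s_p$, every positive density with $\|f\|_s<\infty$ satisfies $R_n^*(f)=O(n^{-2s/d})$, and one of them satisfies $R_n^*(f)\ge cn^{-2s/d}$ for all $n\ge2$. Here $2s/d<1/2$.*

*Proof.* For the uniform density $B\equiv0$. For the other densities in (1), Theorem 3.2 supplies a zero of $B$. Lemma 2.1(b) then proves (1).

In (2), $2s/d<1/2$ by Lemma 2.2. For $k=1$, Lemma 3.3(a) and (4) bound the absolute bias by $CE[U^\theta]+1/n\le Cn^{-\theta}$, and Lemma 2.1(c) bounds the variance. The lower bound is Theorem 3.5. □

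For smooth densities in high dimension, the best $k$ lies outside the range $k=o(n)$ in which the estimator is usually studied.

**Corollary 4.2.** *Let $p\ge6$, and let $f$ be a positive non-uniform $C^2$ density. If $k_n$ minimizes $R_{n,k}(f)$, then every limit point of $k_n/n$ is a zero of $B$ in $(0,1)$.*

*Proof.* Uniformly on the sphere, $A_vf=f+c\,v^{2/d}\nabla^2f+o(v^{2/d})$. As in the Euclidean expansion of [7], it follows that

$$B(\alpha)=\int f\ln\frac f{A_{v_\alpha}f}\,d\sigma=-\frac{2c}d\,\alpha^{2/d}\int f^{-1-2/d}|\nabla f|^2d\sigma+o(\alpha^{2/d}).$$

Hence $B(\alpha)\le-c\alpha^{2/d}+C\alpha$ on $(0,1]$. If $k_n/n\to0$ along a subsequence, then (4) and (14), the latter with exponent $2/d$, show that the bias is eventually at most $-cn^{-2/d}$. This contradicts Theorem 4.1(1), as $d\ge5$.

If $k_n/n\to\alpha>0$, the bias tends to $B(\alpha)$ by (4). So $B(\alpha)=0$, and in particular $\alpha<1$. □

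### 4.2. Choosing k from the Data

Li *et al.* [3] describe the choice of $k$ as an open problem. The next result shows that matching the oracle within a constant factor is not an attainable goal. It includes the Lipschitz case when $p\ge6$. Its lower bound is the usual testing argument for integral functionals (Birgé and Massart [13]), and the new ingredient is the uniform oracle bound.

**Corollary 4.3.** *Let $0<s\le1$ and $s<d/4$. Let $f_0$ be a positive non-uniform Lipschitz density, and let $\mathcal F$ be the set of densities with $\|f-f_0\|_s\le a$. For sufficiently small $a>0$,*

$$\sup_{f\in\mathcal F}R_n^*(f)\le Cn^{-1/2},\qquad\inf_{\hat H}\sup_{f\in\mathcal F}\big\{E_f[\hat H-H(f)]^2\big\}^{1/2}\ge cn^{-4s/(4s+d)},$$

*where the infimum is over all estimators. The ratio of the second quantity to the first tends to infinity.*

*Proof.* By Theorem 3.2, the bias curve of $f_0$ is negative at some $\alpha_0$ and positive at some $\alpha_1\in(\alpha_0,1)$. Replacing $f_0$ by $f\in\mathcal F$ changes $F_x(v)$ by at most $av$. It therefore changes $\ln v_\alpha$ and $B$ by $O(a)$, uniformly in $\alpha$. For small $a$, every such curve has a zero in $(\alpha_0,\alpha_1)$, and Lemma 2.1(b) gives the first bound.

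For the second, take $N\asymp h^{-d}$ disjoint caps of radius $h$. In each, combine three disjoint smooth bumps to obtain a function $\zeta_j$ with

$$\int\zeta_j\,d\sigma=\int\zeta_j\ln f_0\,d\sigma=0,\qquad|\zeta_j|+h|\nabla\zeta_j|\le Ch^s,\qquad\int\zeta_j^2\,d\sigma\asymp h^{2s+d}.$$

After multiplying the $\zeta_j$ by a small constant, all the densities $f_\xi=f_0+\sum_j\xi_j\zeta_j$, $\xi_j=\pm1$, belong to $\mathcal F$. They satisfy

$$H(f_0)-H(f_\xi)=\int f_\xi\ln(f_\xi/f_0)\,d\sigma\ge ch^{2s}.$$

Put $b_j=\int\zeta_j^2/f_0\,d\sigma$. The $\chi^2$ divergence of the uniform mixture of the $f_\xi^{\otimes n}$ from $f_0^{\otimes n}$ is at most

$$\prod_j\cosh(nb_j)-1\le\exp(Cn^2h^{4s+d})-1 .$$

If $h$ is a small multiple of $n^{-2/(4s+d)}$, the total variation distance is at most $1/2$. Le Cam's testing inequality then gives the lower bound $ch^{2s}$. Finally, $4s/(4s+d)<1/2$ because $s<d/4$. □

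### 4.3. Comparison with the Simulation Study of Li et al.

On $\mathbb S^2$, the von Mises-Fisher density with pole $(0,0,1)$ is $f_\kappa(x)=\kappa e^{\kappa x_3}/\sinh\kappa$.

**Corollary 4.4.** *As $\kappa\downarrow0$, the bias curve of $f_\kappa$ satisfies*

$$B(\alpha)=\frac{\kappa^2}6\,\alpha\,[\,3\alpha-2+o(1)\,],$$

*uniformly in $0<\alpha\le1$. In particular, all its zeros tend to $2/3$.*

*Proof.* We have $(f_\kappa-1)/\kappa\to x_3$ in the norm $\|\cdot\|_1$. By (9) and Lemma 3.3(b) with $s=\theta=1$, it suffices to compute $Q_\alpha(x_3)$. On $\mathbb S^2$, $\cos r=1-2\alpha$, so $T_\alpha x_3=(1-2\alpha)x_3$ and $A_\alpha x_3=(1-\alpha)x_3$. Since $\int x_3^2\,d\sigma=1/3$, we get

$$Q_\alpha(x_3)=\frac{\alpha^2-2\alpha(1-\alpha)}3=\frac{\alpha(3\alpha-2)}3 .\qquad\square$$

**Table 1.** Best $k$ and rescaled RMSE for von Mises-Fisher distributions with $\kappa=1$, computed from Table 1 of [3].

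| $p$ | $n$ | best $k$ | $k/n$ | $\sqrt n\times$ RMSE |
|---|---|---|---|---|
| 3 | 100 | 71 | 0.710 | 0.54 |
| 3 | 500 | 337 | 0.674 | 0.53 |
| 3 | 1000 | 670 | 0.670 | 0.53 |
| 10 | 100 | 46 | 0.460 | 0.35 |
| 10 | 500 | 76 | 0.152 | 0.34 |
| 10 | 1000 | 90 | 0.090 | 0.34 |

The last column is nearly constant in both dimensions, in line with Theorem 4.1(1). For $p=3$, the reported $k$ exceeds $2n/3$ by only $4.3$, $3.7$ and $3.3$. For $p=10$ the ratio $k/n$ has not yet settled, but Corollary 4.2 shows that the exactly optimal ratio cannot tend to zero. These comparisons are illustrations only. Corollary 4.4 is a limit in $\kappa$, and for $p=3$ we do not claim that the best $k$ remains near $2n/3$ as $n\to\infty$.

## 5. Discussion and Conclusions

For positive Hölder densities on $\mathbb S^{p-1}$, $p\ge3$, the worst-case rate of the knn entropy estimator with the best $k$ changes at the exponent $s_p$ defined by (2). Above $s_p$, the bias curve of every non-uniform density must cross zero. Less than one derivative then suffices for the root-$n$ rate in any fixed dimension. Below $s_p$, there are densities whose entropy is overestimated on average for every $n$ and every $k$, and at these no value of $k$ improves the order of the error obtained with $k=1$.

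This has a consequence for simulation studies that tune $k$ against the true entropy. For positive densities smoother than $s_p$, the tuned error is $O(n^{-1/2})$ in every dimension, even on classes where no estimator attains that rate uniformly. Such errors should not be read as the accuracy available from data.

We have not decided the borderline case $s=s_p$. The thresholds for densities with zeros, and for the cross entropy and Kullback-Leibler estimators of [3], also remain open.
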